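\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{\bf A Short Proof of the Null Limits of Adaptive Rank-based Tests for High Dimensional Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive test of Zhang and Feng (2024) rests on a joint limit theorem: the sum and the maximum of $p$ squared signed-rank statistics are asymptotically normal, Gumbel and independent. We give a short proof that uses only textbook tools. The Gumbel limit is read from one Laplace transform, with no Gaussian approximation theorem and no extreme value theory for Gaussian vectors. The normal limit and the independence both follow from one Lyapunov condition, which is checked by the triangle inequality. The proof works whenever $\log p=o(n^{1/2})$, and the theorem is false outside this range.
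\end{abstract}

\noindent{\it Keywords:} Asymptotic independence, Gumbel distribution, Laplace transform, Rank-based test.

\section{Introduction}

Tests for a mean vector are routinely applied in genetics, economics and other fields where the dimension $p$ exceeds the sample size $n$, so that Hotelling's $T^2$ is undefined. Sum-type tests, such as that of Bai and Saranadasa (1996), detect many small signals. Max-type tests, such as that of Cai, Liu and Xia (2014), detect a few large ones. If the two statistics are asymptotically independent, their $p$-values can be merged into a test that adapts to either situation; see Feng et al.\ (2024).

For heavy-tailed data, Ouyang et al.\ (2022) built a sum-type test from Wilcoxon statistics. Zhang and Feng (2024) added a max-type test, and their main result, Theorem 2.1, gives the joint null limit. Its proof draws on four outside results. The normal limit is quoted from Ouyang et al.\ (2022). The Gumbel limit follows Chen, Song and Feng (2022) in combining the Gaussian approximation theorem of Zaitsev (1987) with the estimates for Gaussian extremes in Feng et al.\ (2024). The independence is quoted from Hsing (1995). Further work is needed to apply two of these, since Zaitsev's theorem concerns sums of independent vectors and Hsing's concerns one sequence rather than a triangular array.

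More recent work offers other tools. One may linearize the ranks and invoke a high dimensional central limit theorem (Chernozhukov et al., 2022), which exchanges one deep approximation theorem for another. Wu et al.\ (2026) compared maxima of studentized Wilcoxon statistics with Gaussian maxima at levels $o(n^{1/6})$, using self-normalized moderate deviations. Shi (2026) gave a general criterion for sum--maximum independence. It is verified by constructing a proxy for the sum that is exactly independent of given exceedances, and strong mixing does not directly provide such a proxy.

We prove all three parts of the theorem without any of these results. The proof rests on three observations.
\begin{enumerate}
\item Flipping the signs of whole observations shows that the Laplace transform of the vector of rank statistics is the mean of a product of hyperbolic cosines. The ranks need not be linearized.
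\item With one explicit kernel, L\'evy's continuity theorem turns this transform into the joint tail probabilities. No Gaussian vector is introduced.
\item For blocks slightly shorter than $\sqrt p$, Lyapunov's condition with a large exponent follows from Minkowski's inequality. By H\"older's inequality, the same condition gives the independence.
\end{enumerate}
The underlying devices are classical. Exponential tilting goes back to Cram\'er (1938). Kernels with compactly supported Fourier transform come from local limit theory; see Breiman (1968, Chapter 10) and Delbaen, Kowalski and Nikeghbali (2015). F\'eray, M\'eliot and Nikeghbali (2016) derive precise tails from complex Laplace transforms in great generality. The count of index sets through a correlation graph follows Cai, Liu and Xia (2014) and Feng et al.\ (2024). Blocking is Bernstein's method, used for mixing sums by Ibragimov (1962); the closest independence results are those of Anderson and Turkman (1991) and Hsing (1995).

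Section 2 states the one sample theorem and its two sample analogue. Section 3 shows that the range of $p$ cannot be enlarged, and Section 4 concludes. The whole proof of the main theorem is in Appendix A. Appendices B and C prove the supplementary results.

\section{High dimensional mean test}

\subsection{One sample test}

Let $\bm X_k=(X_{k1},\dots,X_{kp})^\top$, $1\le k\le n$, be independent with distribution function $F(\bm x-\bm\mu)$. Here $F$ is continuous and symmetric, that is, $\bm X_1-\bm\mu$ and $\bm\mu-\bm X_1$ have the same law. The problem is
\begin{equation}\label{H1}
H_0:\bm\mu=0\quad\text{versus}\quad H_1:\bm\mu\ne0 .
\end{equation}
Limits are taken as $p\to\infty$ with $n=n_p\to\infty$, and $F$ may depend on $p$.

Let $Q_{ki}$ be the rank of $|X_{ki}|$ among $|X_{1i}|,\dots,|X_{ni}|$, and let $U_i=\sum_kQ_{ki}I(X_{ki}>0)$ be the signed-rank statistic of coordinate $i$. With $s_n^2=n(n+1)(2n+1)/6$, put
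\[
V_n^i=\frac{U_i-E_{H_0}U_i}{\sqrt{\Var_{H_0}U_i}}=\frac1{s_n}\sum_{k=1}^n\sgn(X_{ki})Q_{ki},
\qquad
R_n^i=\frac{(V_n^i)^2-1}{\sqrt{\Var_{H_0}\{(V_n^i)^2\}}}.
\]
The hypotheses are those of Zhang and Feng (2024).

\begin{assumption}\label{as1}
Each row $R_n^1,\dots,R_n^p$ is strictly stationary, and $\alpha(r)\to0$ as $r\to\infty$. Here $\alpha(r)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all rows, all $k$, and all $A\in\sigma(R_n^i:i\le k)$ and $B\in\sigma(R_n^i:i\ge k+r)$.
\end{assumption}

\begin{assumption}\label{as2}
For some $\delta>0$, $\sum_r\alpha(r)^{\delta/(2+\delta)}<\infty$. For each $r$, $\cov(R_n^1,R_n^{1+r})$ has a limit $\gamma(r)$.
\end{assumption}

\begin{assumption}\label{as3}
Let $\sigma_{ij}$ be the limit of $\sigma_{ij}^n=\cov(V_n^i,V_n^j)$ as $n\to\infty$ with $F$ fixed, and let $\bm\Sigma=(\sigma_{ij})$. There is $\rho\in(0,1)$ such that $|\sigma_{ij}|\le\rho$ for $i\ne j$. There are positive numbers $\delta_p=o(1/\log p)$ and $\zeta=\zeta_p\to0$ such that
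\[
C_p=\bigl\{i:\ \#\{j:|\sigma_{ij}|\ge\delta_p\}\ge p^{\zeta}\bigr\}
\]
satisfies $|C_p|/p\to0$.
\end{assumption}

Assumption \ref{as3} is condition (A1) of Chen, Song and Feng (2022), with which Zhang and Feng identify their assumption. Their printed version omits the absolute value, the restriction $i\neq j$ and the limit $0$.

Let $\tau_1^2=1+2\sum_{r\ge1}\gamma(r)$, which must be positive for the first of the following statistics to be defined:
\begin{equation}\label{stat}
T_{sum}^{(1)}=\frac1{\tau_1\sqrt p}\sum_{i=1}^pR_n^i,\qquad
T_{max}^{(1)}=\max_{1\le i\le p}(V_n^i)^2-2\log p+\log\log p .
\end{equation}
Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and let $G(y)=\exp(-\pi^{-1/2}e^{-y/2})$.

\begin{thm}\label{th1}
Suppose that $H_0$ in \eqref{H1} holds, and let $x,y\in\mathbb R$.
\begin{itemize}
\item[(i)] Under Assumptions \ref{as1} and \ref{as2}, $P(T_{sum}^{(1)}\le x)\to\Phi(x)$.
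\item[(ii)] Under Assumption \ref{as3}, if $\log p=o(n^{1/2})$, then $P(T_{max}^{(1)}\le y)\to G(y)$.
\item[(iii)] Under the hypotheses of (i) and (ii), $P(T_{sum}^{(1)}\le x,\,T_{max}^{(1)}\le y)\to\Phi(x)G(y)$.
\end{itemize}
\end{thm}

Zhang and Feng state no relation between $p$ and $n$, although the error term in their proof of (ii) tends to zero only if $\log p=o(n^{1/3})$. Nothing is lost by the condition $\log p=o(n^{1/2})$: Theorem \ref{th3} gives a counterexample for every sequence $n_p$ that violates it.

By (iii), the $p$-values $1-\Phi(T_{sum}^{(1)})$ and $1-G(T_{max}^{(1)})$ are asymptotically independent and uniform. Their Cauchy combination therefore has the nominal asymptotic level.

\subsection{Two sample test}

Let $\bm X_1,\dots,\bm X_n$ and $\bm Y_1,\dots,\bm Y_m$ be independent samples from $F(\bm x-\bm\mu_1)$ and $F(\bm x-\bm\mu_2)$, where $F$ is continuous but need not be symmetric. The problem is
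\begin{equation}\label{H2}
H_0:\bm\mu_1=\bm\mu_2\quad\text{versus}\quad H_1:\bm\mu_1\ne\bm\mu_2 .
\end{equation}
Put $N=m+n$, and suppose that $n_*=mn/N\to\infty$. If $Q_{ki}^{xy}$ is the rank of $X_{ki}$ in coordinate $i$ of the pooled sample, the standardized Wilcoxon--Mann--Whitney statistic is
\[
\nu_n^i=\frac{\sum_{k=1}^nQ_{ki}^{xy}-n(N+1)/2}{\sqrt{mn(N+1)/12}} .
\]
Replace $V_n^i$ by $\nu_n^i$ in the definition of $R_n^i$, in the assumptions and in \eqref{stat}. Call the resulting statistics $T_{sum}^{(2)}$ and $T_{max}^{(2)}$.

\begin{thm}\label{th2}
Under $H_0$ in \eqref{H2}, Theorem \ref{th1} holds for $T_{sum}^{(2)}$ and $T_{max}^{(2)}$, with $\log p=o(n_*^{1/3})$ as the growth condition.
\end{thm}

Only the Laplace transform needs a new argument, which is given in Appendix B.

\section{Range of the dimension}

Independent coordinates satisfy Assumptions \ref{as1}--\ref{as3}. In this case the classical Cram\'er correction to the normal tail determines where Theorem \ref{th1} stops being true.

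\begin{thm}\label{th3}
Suppose that $H_0$ in \eqref{H1} holds and that the coordinates are independent. If $(\log p)^2/n\to c\in(0,\infty]$, then
\[
P(T_{max}^{(1)}\le y)\to G(y)^{\exp(-3c/5)},
\]
where the limit is $1$ for $c=\infty$.
\end{thm}

If $\log p$ is not $o(n^{1/2})$, this applies along a subsequence, so the limits in Theorem \ref{th1} (ii) and (iii) fail.

\section{Conclusion}

The null theory of the adaptive signed-rank test follows from one Laplace transform and one blocking computation, over the whole range of dimensions in which it is true. Apart from Lemma \ref{lem1} and a moment bound, the proof does not use the form of the statistics, so it may serve for other max-sum tests. We have not determined the exact range of $p$ in the two sample problem.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Besides L\'evy's continuity theorem and Lyapunov's central limit theorem, the proof of Theorem \ref{th1} uses three standard inequalities.
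\begin{itemize}
\item[(F1)] (McDiarmid, 1989.) If a function $f$ of $n$ independent arguments changes by at most $d$ when one argument is changed, then $P(|f-Ef|>x)\le2\exp\{-2x^2/(nd^2)\}$.
\item[(F2)] (Davydov, 1968.) Under Assumption \ref{as1}, $|\cov(R_n^i,R_n^{i+r})|\le12\,\alpha(r)^{\delta/(2+\delta)}\|R_n^1\|_{2+\delta}^2$.
\item[(F3)] (Volkonskii and Rozanov, 1959.) If $\eta_1,\dots,\eta_k$ are functions of successive blocks of the row $(R_n^i)$, at distance at least $q$ from each other, and $|\eta_j|\le1$, then $|E\prod_j\eta_j-\prod_jE\eta_j|\le16k\alpha(q)$.
\end{itemize}
We work under $H_0$, write $V_i=V_n^i$ and $R_i=R_n^i$, and let $C$ denote constants free of $n$ and $p$. Fix $y$ and put
\[
z=z(y)=(2\log p-\log\log p+y)^{1/2},\qquad \psi=\phi(z)/z,\qquad \lambda=\pi^{-1/2}e^{-y/2}.
\]
Then $2p\psi\to\lambda$ and $G(y)=e^{-\lambda}$.

\subsection*{Appendix A: Proof of Theorem \ref{th1}}

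\subsubsection*{Proof of Theorem \ref{th1} (ii)}

\begin{lem}\label{lem1}
Let $\bm V=(V_1,\dots,V_p)^\top$ and $\log p=o(n^{1/2})$. For fixed $t$ and $K$,
\begin{equation}\label{L}
E\exp(\bm\theta^\top\bm V)=\{1+o(1)\}\exp(\bm\theta^\top\bm\Sigma\bm\theta/2),
\end{equation}
uniformly over $\bm\theta\in\mathbb C^p$ with at most $t$ nonzero entries, each of modulus at most $K\sqrt{\log p}$.
\end{lem}

\begin{proof}
Write $\bm V=\sum_k\bm a_k$, where $a_{ki}=\sgn(X_{ki})Q_{ki}/s_n$ and $|a_{ki}|\le\sqrt{3/n}$. Let $\bm S=\sum_k\bm a_k\bm a_k^\top$. Multiplying the $\bm X_k$ by independent fair signs preserves the law of the sample and multiplies the $\bm a_k$ by the same signs. Averaging over the signs gives
\begin{equation}\label{cosh}
E\exp(\bm\theta^\top\bm V)=E\prod_{k=1}^n\cosh(\bm\theta^\top\bm a_k),\qquad \sigma_{ij}^n=ES_{ij}.
\end{equation}
By the definition of the ranks,
\[
s_n^2S_{ij}=\sum_{k,l,l'}\sgn(X_{ki}X_{kj})\,I(|X_{li}|\le|X_{ki}|)\,I(|X_{l'j}|\le|X_{kj}|).
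\]
The terms are bounded by $1$, and those with distinct $k,l,l'$ have a common mean that depends only on $F,i,j$. Hence $\sigma_{ij}^n=\sigma_{ij}+O(1/n)$, with an absolute constant. Each observation occurs in at most $3n^2$ terms, so changing it moves $S_{ij}$ by at most $18/n$. Let $Z$ be the maximum of $\sqrt n\,|S_{ij}-\sigma_{ij}^n|$ over $i,j$ in the support of $\bm\theta$. By (F1), $P(Z>x)\le2t^2e^{-x^2/162}$.

Put $\epsilon=(\log p)/\sqrt n$, which tends to $0$. Since $\log\cosh w=w^2/2+O(|w|^4)$ for small complex $w$,
\[
\prod_k\cosh(\bm\theta^\top\bm a_k)=\exp\{\bm\theta^\top\bm S\bm\theta/2+O(\epsilon^2)\}=\exp(\bm\theta^\top\bm\Sigma\bm\theta/2+\Delta),\qquad|\Delta|\le C\epsilon(1+Z).
\]
Finally, $|Ee^\Delta-1|\le E(|\Delta|e^{|\Delta|})=O(\epsilon)$.
\end{proof}

Call two distinct indices $i,j$ \emph{linked} if $|\sigma_{ij}|\ge\delta_p$. For $\bm\theta$ as in Lemma \ref{lem1}, the unlinked pairs contribute only $O(\delta_p\log p)=o(1)$ to $\bm\theta^\top\bm\Sigma\bm\theta$.

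\begin{lem}\label{lem2}
Suppose that \eqref{L} holds, and fix $t$. Uniformly over signs $\varepsilon_j=\pm1$ and distinct, pairwise unlinked indices $i_1,\dots,i_t$,
\[
P(\varepsilon_1V_{i_1}>z,\dots,\varepsilon_tV_{i_t}>z)=\{1+o(1)\}\,\psi^t .
\]
\end{lem}

\begin{proof}
It suffices to treat an arbitrary sequence of choices of signs and indices. Put $W_j=z(\varepsilon_jV_{i_j}-z)$. Since $(1+\ii u)^2/2-(1+\ii u)=-(1+u^2)/2$, \eqref{L} gives
\begin{equation}\label{tilt}
E\exp\Bigl\{\sum_{j=1}^t(1+\ii u_j)W_j\Bigr\}=\{1+o(1)\}\,(2\pi\psi)^t\prod_{j=1}^tz\phi(zu_j),
\end{equation}
uniformly for $\bm u$ in bounded subsets of $\mathbb R^t$. Let
\[
g(u)=(1-|u|)_+^2,\qquad \kappa(w)=\frac1{2\pi}\int g(u)e^{\ii uw}\,du=\frac{2(w-\sin w)}{\pi w^3}.
\]
The function $\kappa$ is continuous and strictly positive, and $\kappa(w)\sim2/(\pi w^2)$ as $|w|\to\infty$. By Fourier inversion it is a probability density with characteristic function $g$.

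Let $M_p$ be the law of $(W_1,\dots,W_t)$ weighted by $\psi^{-t}\prod_je^{w_j}\kappa(w_j)$. Because $g$ has compact support, Fubini's theorem and \eqref{tilt} give, for each $\bm v\in\mathbb R^t$,
\begin{align*}
\int e^{\ii\bm v^\top\bm w}\,M_p(d\bm w)
&=(2\pi\psi)^{-t}\int\prod_jg(u_j-v_j)\;E\exp\Bigl\{\sum_j(1+\ii u_j)W_j\Bigr\}\,d\bm u\\
&=\prod_j\int g(u-v_j)\,z\phi(zu)\,du+o(1)\ \longrightarrow\ \prod_jg(v_j).
\end{align*}
The last step holds because $z\phi(zu)$ is the $N(0,z^{-2})$ density. Taking $\bm v=0$ shows that the total mass of $M_p$ tends to $1$. By L\'evy's theorem, $M_p$ converges weakly to the law with density $\prod_j\kappa(w_j)$.

The function $\prod_jI(w_j>0)e^{-w_j}/\kappa(w_j)$ is bounded and almost everywhere continuous. Integrating it against $M_p$ gives
\[
\psi^{-t}P(W_1>0,\dots,W_t>0)\to\Bigl(\int_0^\infty e^{-w}\,dw\Bigr)^t=1.\qedhere
\]
\end{proof}

Lemma \ref{lem2} with $t=1$ gives, uniformly in $i$,
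\begin{equation}\label{one}
P(|V_i|>z)\sim\lambda/p .
\end{equation}
By the union bound, we may discard the $o(p)$ indices in $C_p$. Let $H_t$ be the sum of $P(|V_i|>z\text{ for all }i\in J)$ over all sets $J$ of $t$ remaining indices. We show that $H_t\to\lambda^t/t!$ for each $t$.

Regard $J$ as a graph whose edges are the linked pairs. Each remaining index is linked to fewer than $p^\zeta$ others. Hence there are $O(p^{c+t\zeta})$ sets $J$ with $c$ connected components: choose one index in each component, then add the others one at a time, each linked to an earlier one. In particular, $\{1+o(1)\}p^t/t!$ sets have no edge. By Lemma \ref{lem2}, they contribute $\{1+o(1)\}(2p\psi)^t/t!\to\lambda^t/t!$ to $H_t$.

If $J$ has $c<t$ components, select one linked pair and one index from each of the other $c-1$ components. Let $\theta_i=\pm z/(1+\rho)$ on the pair, $\theta_i=\pm z$ on the other selected indices, and $\theta_i=0$ elsewhere. Put $\beta=c-1+2/(1+\rho)$, so that $\beta>c$. If $|V_i|>z$ on $J$, then $\bm\theta^\top\bm V>\beta z^2$ for some choice of signs. For every choice, $\bm\theta^\top\bm\Sigma\bm\theta\le\beta z^2+o(1)$. Markov's inequality and \eqref{L} therefore give
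\[
P(|V_i|>z\text{ for all }i\in J)\le Ce^{-\beta z^2/2}=p^{-\beta+o(1)} .
\]
These sets contribute at most $p^{c-\beta+o(1)}\to0$ to $H_t$.

Thus $H_t\to\lambda^t/t!$. By Bonferroni's inequalities, the probability that no remaining $|V_i|$ exceeds $z$ lies between any two consecutive partial sums of $1-H_1+H_2-\cdots$. It therefore tends to $e^{-\lambda}=G(y)$. \qed

\subsubsection*{Proof of Theorem \ref{th1} (i) and (iii)}

Let $\omega=\infty$ for (i) and $\omega=z$ for (iii). In both cases $P(|V_i|>\omega)=O(1/p)$, in the second by \eqref{one}. Put
\[
f_p(u)=E\Bigl\{\exp\Bigl(\frac{\ii u}{\sqrt p}\sum_{i=1}^pR_i\Bigr)\,I\bigl(\max_i|V_i|\le\omega\bigr)\Bigr\}.
\]
It suffices to show that, for each real $u$,
\begin{equation}\label{goal}
f_p(u)=e^{-\tau_1^2u^2/2}f_p(0)+o(1).
\end{equation}
Indeed, $f_p(0)=1$ in case (i), and $f_p(0)\to G(y)>0$ in case (iii). Then \eqref{goal} says that the law of $T_{sum}^{(1)}$, conditional on $\max_i|V_i|\le\omega$, tends to $N(0,1)$.

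\emph{Moments.} Each $V_i$ is distributed as $\sum_kw_k\varepsilon_k$, where $w_k=k/s_n$ and the $\varepsilon_k$ are independent fair signs. So $Ee^{uV_i}\le e^{u^2/2}$ and $\Var(V_i^2)=2-2\sum_kw_k^4\to2$. Hence $\|R_i\|_h=O(1)$ for every fixed $h$. By (F2), the covariances of the $R_i$ are dominated by a summable sequence that is free of $p$.

\emph{Blocks.} As $\alpha$ is nonincreasing, Assumption \ref{as2} gives $\alpha(r)=O(r^{-1-2/\delta})$. Choose $0<b<a<1/2$ so close to $1/2$ that $b(1+2/\delta)>1-a$. Put $\ell=\lfloor p^a\rfloor$, $q=\lfloor p^b\rfloor$ and $k=\lfloor p/(\ell+q)\rfloor$. Then $k\alpha(q)\to0$ and $k\ell/p\to1$.

Take $k$ blocks of $\ell$ consecutive indices, separated by gaps of length $q$. The $o(p)$ indices outside the blocks contribute a term of variance $o(1)$ to $p^{-1/2}\sum_iR_i$, and the probability that one of them has $|V_i|>\omega$ is $o(1)$. Deleting them changes $f_p(u)$ by $o(1)$. Let
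\[
Y=p^{-1/2}\sum_{i\le\ell}R_i,\qquad A=\bigl\{\max_{i\le\ell}|V_i|>\omega\bigr\},
\]
and note that $kP(A)=O(1)$. Since $|V_i|$ is a function of $R_i$, stationarity and (F3) give
\begin{equation}\label{fact}
f_p(u)=\bigl\{E(e^{\ii uY}I_{A^c})\bigr\}^k+o(1).
\end{equation}

\emph{Lyapunov's condition.} By dominated convergence,
\[
kEY^2=\frac{k\ell}p\Bigl\{1+2\sum_{r=1}^{\ell-1}\Bigl(1-\frac r\ell\Bigr)\cov(R_1,R_{1+r})\Bigr\}\to\tau_1^2 .
\]
Fix $h>1/(1/2-a)$, so that $h>2$. Minkowski's inequality gives $\|Y\|_h\le Cp^{a-1/2}$, and hence
\begin{equation}\label{lyap}
kE|Y|^h\to0 .
\end{equation}
Lyapunov's theorem for $k$ independent copies of $Y$ now gives $(Ee^{\ii uY})^k\to e^{-\tau_1^2u^2/2}$.

\emph{Independence.} By H\"older's inequality and \eqref{lyap},
\begin{align*}
k\bigl|E(e^{\ii uY}I_{A^c})-Ee^{\ii uY}P(A^c)\bigr|
&=k\bigl|E\{(e^{\ii uY}-1)(I_A-P(A))\}\bigr|\\
&\le2|u|\,(kE|Y|^h)^{1/h}\,\{kP(A)\}^{1-1/h}\to0 .
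\end{align*}
Since $|\xi^k-\eta^k|\le k|\xi-\eta|$ on the closed unit disc, \eqref{fact} becomes
\[
f_p(u)=e^{-\tau_1^2u^2/2}P(A^c)^k+o(1).
\]
Comparing with the case $u=0$ proves \eqref{goal}, and with it Theorem \ref{th1}. \qed

\subsection*{Appendix B: Proof of Theorem \ref{th2}}

We use the H\'ajek projection and two further standard inequalities. First, the empirical distribution function of $N$ independent uniform variables is uniformly within $\sqrt{x/(2N)}$ of the identity, except with probability at most $2e^{-x}$ (Massart, 1990). Second, a sum of $h$ variables in $[-d,d]$, either independent or drawn without replacement from a fixed list, is within $d\sqrt{2hx}$ of its mean, except with probability at most $2e^{-x}$ (Hoeffding, 1963).

List the pooled sample with the $\bm X_k$ first. Let $\xi_{ki}$ be coordinate $i$ of observation $k$, transformed by its marginal distribution function to be uniform on $[0,1]$, and let $Q_{ki}^{xy}$ be its rank. Put $b_k=n_*^{-1/2}\{I(k\le n)-n/N\}$, so that $\sum_kb_k=0$, $\sum_kb_k^2=1$ and $|b_k|\le n_*^{-1/2}$. Define
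\[
L_i=\sqrt{12}\sum_{k=1}^Nb_k(\xi_{ki}-1/2),\qquad d_k=\frac{Q_{ki}^{xy}}{\sqrt{N(N+1)}}-\xi_{ki}.
\]
Then $\nu_n^i-L_i=\sqrt{12}\sum_kb_kd_k$.

Let $x\ge1$. By the first inequality, $\max_k|d_k|\le2\sqrt{x/N}$ except with probability at most $2e^{-x}$. Given the order statistics of coordinate $i$, the $d_k$ are a fixed list in uniformly random order. Up to sign, $\sqrt{n_*}\sum_kb_kd_k$ is the centered sum of $\min(m,n)\le2n_*$ of them. The second inequality therefore gives
\begin{equation}\label{haj}
P\bigl(|\nu_n^i-L_i|>14x/\sqrt N\bigr)\le4e^{-x},\qquad x\ge1 .
\end{equation}
The $L_i$ are uniformly sub-Gaussian and asymptotically standard normal. By \eqref{haj}, $\nu_n^i$ has bounded moments of every order and $\Var\{(\nu_n^i)^2\}\to2$. This replaces the paragraph on moments in Appendix A, and (i) follows.

The covariance matrix of $\bm L=(L_1,\dots,L_p)^\top$ does not depend on $m$ and $n$, so by \eqref{haj} it equals $\bm\Sigma$. The vector $\bm L$ is a sum of independent centered vectors, the $k$th having entries at most $\sqrt3|b_k|$ in absolute value. For $\bm\theta$ as in Lemma \ref{lem1}, Taylor's formula gives
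\[
E\exp(\bm\theta^\top\bm L)=\exp\Bigl\{\bm\theta^\top\bm\Sigma\bm\theta/2+O\Bigl((\log p)^{3/2}\sum_k|b_k|^3\Bigr)\Bigr\}.
\]
The error is $o(1)$, because $\sum_k|b_k|^3\le n_*^{-1/2}$. So $\bm L$ satisfies \eqref{L}, and Appendix A gives the Gumbel limit and \eqref{one} for $\bm L$.

Taking $x=2\log p$ in \eqref{haj} shows that $\max_i|\nu_n^i-L_i|\le28(\log p)/\sqrt N=o(1/z)$, except with probability at most $4/p$. Since $z(y+\epsilon)-z(y)\sim\epsilon/(2z)$ for fixed $\epsilon\ne0$ and $G$ is continuous, (ii) follows. Moreover,
\[
P\{|\nu_n^i|>z(y)\}\le P\{|L_i|>z(y-1)\}+4/p=O(1/p)
\]
for large $p$, so (iii) follows as in Appendix A. \qed

\medskip
\noindent\emph{Remark.} The same argument proves Theorem \ref{th1} when only the marginals of $F$ are symmetric, with the growth condition $\log p=o(n^{1/3})$. Let $\xi_{ki}$ be the uniform transform of $|X_{ki}|$, and take
\[
L_i=\sqrt{3/n}\sum_k\sgn(X_{ki})\,\xi_{ki},\qquad d_k=\frac{Q_{ki}}{\sqrt{(n+1)(n+1/2)}}-\xi_{ki}.
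\]
Then $V_i-L_i=\sqrt{3/n}\sum_k\sgn(X_{ki})d_k$. Given the absolute values in coordinate $i$, the signs are independent and fair. The two inequalities therefore give \eqref{haj} with $V_i$ and $n$ in place of $\nu_n^i$ and $N$, and the rest is unchanged.

\subsection*{Appendix C: Proof of Theorem \ref{th3}}

Here $P(T_{max}^{(1)}\le y)=\{1-2P(V>z)\}^p$, where $V=\sum_kw_k\varepsilon_k$ and $w_k=k/s_n$. It suffices to show that $P(V>z)/\psi\to e^{-3c/5}$.

Suppose that $c<\infty$. We have $z^4/n\to4c$, $n\sum_kw_k^4\to9/5$ and $\log\cosh w=w^2/2-w^4/12+O(|w|^6)$. So \eqref{tilt} holds for $t=1$ with the extra factor $\exp\{-(3c/5)(1+\ii u)^4\}$. In the proof of Lemma \ref{lem2}, this multiplies the limit of $M_p$ by the value of the factor at $u=0$, which is $e^{-3c/5}$.

Suppose that $c=\infty$. Since $|V|\le\sqrt n$, we may assume that $z\le\sqrt n$, and then $zw_k\le\sqrt3$. On $[0,\sqrt3]$ we have $\log\cosh w\le w^2/2-c_0w^4$ for some $c_0>0$. As $\sum_kw_k^4\ge1/n$, it follows that $Ee^{zV}\le\exp(z^2/2-c_0z^4/n)$.

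Let $\tilde P$ be the law with density $e^{zV}/Ee^{zV}$ with respect to $P$. Under $\tilde P$, the terms $w_k\varepsilon_k$ are independent and bounded by $\sqrt{3/n}$, and their total variance is at least $\cosh^{-2}\sqrt3$. By the Berry--Esseen theorem, the distribution function of $V$ under $\tilde P$ is within $C/\sqrt n\le C/z$ of the normal one with the same mean and variance. So $V$ lies in any interval of length $1/z$ with $\tilde P$-probability at most $C/z$. Summing over consecutive such intervals gives
\[
P(V>z)=e^{-z^2}\,Ee^{zV}\,\tilde E\{e^{-z(V-z)}I(V>z)\}\le C\psi\,e^{-c_0z^4/n}=o(\psi),
\]
as required. \qed

\end{document}
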